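\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[1]

\newcommand{\DP}{\textsf{DP}}
\newcommand{\XDP}{\textsf{XDP}}
\newcommand{\PXDP}{\textsf{PXDP}}
\newcommand{\LDP}{\textsf{LDP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}
\title{The Exchange Rate between Extended and Local Differential Privacy
for the Angular Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exchange Rate between Extended and Local DP}
\institute{}
\maketitle

\begin{abstract}
Fernandes, Kawamoto and Murakami proposed hashing mechanisms with extended
differential privacy (DP) for the angular distance, and reported that their
budgets are much smaller than the corresponding budgets in local DP (LDP).
We determine how large this saving can be for any mechanism with a public
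seed. Suppose that inputs within angle $\theta\le\pi/2$ must be
$(\xi,\delta)$-indistinguishable. We give a closed formula for the least
$\xi$ at which some mechanism cannot be approximated by a $t$-LDP mechanism,
in total variation on a uniformly random input. The formula is exact to
leading order as $t$ grows, uniformly in the dimension $n\ge3$ and in small
$\delta\ge0$. When $\ln(1/\delta)\ll t\ll n$ it equals $t\sin^2\theta$.
Below an explicit threshold on $t$ it equals $t$. Moreover, for fixed $\xi$
and $\theta$, extended DP collapses to LDP with the same budget as
$n\to\infty$ and $\delta\to0$.

A single mechanism attains the formula for all $\theta$ and $\delta$ at once:
it reports the nearest point of a random codebook, and occasionally a decoy
whose rank follows Zipf's law. As an application, we obtain the sharp budget
for finding a planted friend among $N$ random users in dimension
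$n\gg\ln N$, when the candidates are public, and also when they are private
and the angle between friends tends to zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Extended differential privacy} (extended \DP{}, or \XDP{})~\cite{CABP}
asks that two inputs be hard to distinguish only to the extent that they are
close. Local \DP{} (\LDP{})~\cite{DJW} protects all pairs of inputs equally.
The reason for accepting the weaker notion is that it should give the same
utility with a smaller budget at the distances that matter.

Fernandes, Kawamoto and Murakami~\cite{FKM} made this case for
high-dimensional vectors under the angular distance. Their mechanism LSHRR
applies randomized response to the bits of a locality sensitive hash (LSH),
and is used for friend matching. They tabulate the saving over
\LDP{}~\cite[Table~1]{FKM}. For example, at angle $0.1\pi$ and $\delta=0.01$,
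an \XDP{} budget of $20$ corresponds to an \LDP{} budget of $42$, $57$ or $80$
for hashes of $10$, $20$ or $50$ bits.

These figures compare two analyses of one mechanism, and the true saving could
differ in either direction. A better \XDP{} mechanism might save more. On the
other hand, a better \LDP{} mechanism might produce nearly the same reports
more cheaply. Indeed, any $20$-bit mechanism becomes $18.5$-\LDP{} if its
output is replaced by a uniform string with probability $0.01$.

In this paper, we compare the two notions over all mechanisms. We ask for the
least budget $\xi$ at which a mechanism that protects inputs within angle
$\theta$ can produce reports that no $t$-\LDP{} mechanism can imitate. Here
imitation means a small total variation distance on a uniformly random input,
which gives the same bound on each fixed input after a public random rotation.
The answer does not depend on a choice of utility measure. In dimension
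$n\gg t$ it is, to leading order as $t\to\infty$,
\begin{equation}\label{eq:inf}
\Xi_\infty(t,D)=t-\bigl(\sqrt t\cos\theta-\sqrt D\sin\theta\bigr)_+^2,
\qquad D=\ln(1/\delta).
\end{equation}
Thus for constant $\delta$ one unit of \XDP{} budget is worth
$1/\sin^2\theta$ units of \LDP{} budget. The saving shrinks with $\delta$, and
it is gone once $\delta\le e^{-t\cot^2\theta}$.

\smallskip
\noindent\textbf{Contributions.}
Our results concern non-interactive mechanisms with a public seed that are
private on the whole unit sphere of $\mathbb R^n$, for $n\ge3$ and
$\theta\le\pi/2$.
\begin{itemize}
\item We determine the exchange rate to leading order in every dimension, and
for every $\delta\ge0$ up to $1/24$ of the allowed simulation error
(Theorem~\ref{thm:main}).
\item We prove that \XDP{} collapses to \LDP{} with exactly the same budget
when $n$ is large and $\delta$ is small in terms of $\xi$ and $\theta$
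(Theorem~\ref{thm:collapse}). Take $n=1000$ and $\theta=0.1\pi$, as
in~\cite{FKM}, but $\delta=0$. Then every mechanism with budget $5$
(resp.~$20$) is within $0.00025$ (resp.~$0.05$) of an \LDP{} mechanism with
that budget. So at these parameters any real advantage over \LDP{} has to come
from $\delta$.
\item We construct a mechanism, RankRR, that attains the exchange rate
(Theorem~\ref{thm:rank}). It does not depend on $\theta$ or $\delta$, so there
is no leading-order trade-off between protection at different distances.
\item We prove a lower bound on the budget for finding a friend planted within
angle $\phi$ among $N$ random users, when $\ln N=o(n)$
(Theorem~\ref{thm:match}). Its constant is sharp for public candidates. When
all users are private, it is sharp in the limit $\phi\to0$. In that limit,
with $\delta=0.01$, the optimum is $\sin^2\theta\cdot\ln N$, whereas LSHRR
needs at least $(4\theta/\pi)\ln N$ to leading order, however it is tuned or
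analyzed (Proposition~\ref{prop:lshrr}).
\end{itemize}
The proofs are given in Appendix~\ref{sec:proofs}.

\section{Related Work}

\subsection{Extended \DP{} in High Dimensions}
Weggenmann and Kerschbaum~\cite{WK} gave pure \XDP{} mechanisms on the sphere.
Lower bounds under \XDP{} are known for particular losses: the error in
reporting a point~\cite{IKWAT,BSV}, and the excess cost of a bipartite
matching~\cite{HNR}. Asghar \textit{et al.}~\cite{ACZK} showed that the
multivariate Laplace mechanism on word embeddings tends to return either the
input word or an unrelated one. Theorem~\ref{thm:collapse} is in a similar
spirit, but covers all mechanisms on the sphere. We know of no earlier work
that determines the \LDP{} budget needed to simulate every \XDP{} mechanism.

\subsection{Private Hashing and Random Codebooks}
The closest work is~\cite{FKM}, whose model we follow. LSHRR has since been
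used for private semantic search~\cite{CLDW}. Other private sketches add noise
to random projections~\cite{KKMM,FK}, to their signs~\cite{LL}, or to
MinHash~\cite{ABS}. Gaussian noise on a projection already has a mean privacy
loss that is quadratic in the distance. Hence the order $\theta^2$
in~\eqref{eq:inf} is to be expected. Our contribution is the exact function
and the converse.

RankRR combines known ingredients. Hashing to the nearest random point is a
standard LSH~\cite{ER}. Shared random codebooks are used to compress \LDP{}
mechanisms~\cite{SCBKT}, and Isik \textit{et al.}~\cite{ICOWN} assign one of
two probabilities to a codeword according to its rank. Weights inversely
proportional to rank come from models of social networks~\cite{LNKRT}.

\subsection{Expansion of Metric Spaces}
Our converse rests on \emph{robust expansion}, which Panigrahy, Talwar and
Wieder~\cite{PTW} introduced to prove cell-probe lower bounds for near neighbor
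search. We evaluate it using the rearrangement inequality of Baernstein and
Taylor~\cite{BT}. The collapse for $\delta=0$ is a form of L\'evy's
concentration of measure.

\section{Preliminaries}

Inputs lie on the unit sphere $\sph^m\subset\mathbb R^n$, where $m=n-1\ge2$.
We write $\sigma$ for its uniform probability measure, and $a_+=\max(a,0)$.
Angles are in radians, so the angle $\theta\in(0,\pi/2]$ corresponds to the
angular distance $\theta/\pi$ of~\cite{FKM}.

\subsection{Spherical Caps}
For $k\ge1$ and $t\in[0,\infty]$, let $h_k(t)=\sqrt{1-e^{-2t/k}}$. The
\emph{cap of depth $t$} around $p\in\sph^k$ is $\{x:\ip xp\ge h_k(t)\}$. Its
measure $\tau_k(t)$ is roughly $e^{-t}$ (Lemma~\ref{lem:cap}). A point $x$ has
\emph{depth $t$} relative to $p$ if $\ip xp=h_k(t)$. We abbreviate
\[
h=h_m,\qquad \tau=\tau_m,\qquad w=h_{m-1}.
\]
A \emph{$\theta$-pair} $(X,X')$ consists of $X\sim\sigma$ and a point $X'$
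that is uniform among those within angle $\theta$ of $X$. We use the following
case of~\cite[Theorem~2]{BT}, which applies to every bounded kernel that is a
nondecreasing function of $\ip x{x'}$.

\begin{lemma}[Rearrangement~\cite{BT}]\label{lem:BT}
For a $\theta$-pair and sets $A,B$ of prescribed measures,
$\Pr[X\in A,\,X'\in B]$ is maximized when $A$ and $B$ are concentric caps.
\end{lemma}

\subsection{Privacy Measures}
A \emph{mechanism} $Q$ has a public seed $r\sim\lambda$, shared by all users
and independent of their inputs. On input $x$ it reports an element $y$ of a
countable set with probability $Q_r(x)[y]$, which is measurable in $(r,x)$.
We write $Q(x)$ for the law of $(r,y)$.

\begin{definition}[\XDP{} within an angle]\rm
$Q$ is \emph{$(\theta,\xi,\delta)$-\XDP{}} if
$Q(x)[S]\le e^\xi Q(x')[S]+\delta$ for all events $S$ and all $x,x'$ within
angle $\theta$. It is \emph{$(\theta,\xi,\delta)$-\PXDP{}} if, for all such
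$x,x'$, the privacy loss $\Loss=\ln(Q_r(x)[y]/Q_r(x')[y])$ exceeds $\xi$ with
probability at most $\delta$ when $(r,y)\sim Q(x)$. It is \emph{$t$-\LDP{}} if
$Q_r(x)[y]\le e^tQ_r(x')[y]$ for all $r,x,x',y$.
\end{definition}

\PXDP{} is the guarantee proved for LSHRR in~\cite{FKM}, and it implies
\XDP{}. Our lower bounds assume only \XDP{}, and our mechanisms provide
\PXDP{}.

\subsection{Simulation}
\begin{definition}[Closeness]\rm
Mechanisms $Q,Q'$ with the same seed distribution are \emph{$\eta$-close} if
$\E\,d_{\rm TV}(Q_r(X),Q'_r(X))\le\eta$ for $r\sim\lambda$ and $X\sim\sigma$.
\end{definition}

Suppose that both mechanisms first apply a uniformly random rotation, which is
added to the seed. This preserves all angles and all privacy guarantees, and
the bound $\eta$ then holds for every fixed input. On any dataset, the two
collections of reports can therefore be coupled so that an expected fraction
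at most $\eta$ of them differ.

\begin{definition}[Exchange function]\rm
Given $n,\theta,\delta,\eta$, let $\xi^*(t)$ be the infimum of all $\xi\ge0$
for which some $(\theta,\xi,\delta)$-\XDP{} mechanism is not $\eta$-close to
any $t$-\LDP{} mechanism.
\end{definition}

\section{Limits of Extended \DP{}}

\noindent\textbf{The Exchange Rate.}
Start at a point of depth $t$ and move by the angle $\theta$ in a random
direction. Except with probability about $e^{-D}$, the new point has depth at
least $R(t,D)$ whenever this is positive, where
\begin{equation}\label{eq:R}
h\bigl(R(t,D)\bigr)=\bigl(h(t)\cos\theta-w(D)\,e^{-t/m}\sin\theta\bigr)_+ .
\end{equation}
The depth that is lost is $\Xi(t,D)=t-R(t,D)$. Explicitly,
\begin{equation}\label{eq:Xi}
\Xi(t,D)=\frac m2\ln\Bigl(1+u^2-\bigl(u\cos\theta-w(D)\sin\theta\bigr)_+^2\Bigr),
\quad u=\sqrt{e^{2t/m}-1}.
\end{equation}
We write $R_\theta$ and $\Xi_\theta$ when the angle needs to be specified.

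\begin{theorem}[Exchange rate]\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge3$,
$\theta\in(0,\pi/2]$, $t\ge1$, $\eta\in(0,1/4]$ and $\delta\in[0,\eta/24]$,
\[
\Bigl|\sqrt{\xi^*(t)}-\sqrt{\Xi\bigl(t,\ln(1/\delta)\bigr)}\Bigr|\le C\sqrt L,
\qquad\text{where } L=\ln\frac t{\eta\sin\theta}.
\]
\end{theorem}

Since $\Xi\ge t\sin^2\theta$, this gives $\xi^*(t)=(1+o(1))\,\Xi$ as
$t\to\infty$ for fixed $\theta$ and $\eta$, uniformly in $n$ and $\delta$. A
condition $\delta=O(\eta)$ is necessary, because a mechanism may reveal its
input to any precision with probability $\delta$. For $t=o(n)$ the function
$\Xi$ reduces to~\eqref{eq:inf}. By~\eqref{eq:Xi}, the equality $\Xi(t,D)=t$
holds exactly when
\[
t\le\tfrac m2\ln\bigl(1+w(D)^2\tan^2\theta\bigr).
\]
Below this threshold \XDP{} saves nothing to leading order. The threshold is
$m\ln(1/\cos\theta)$ for $\delta=0$, and it tends to $D\tan^2\theta$ as
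$n\to\infty$.

\smallskip
\noindent\textbf{Posterior Densities.}
The lower bound on $\xi^*$ comes from the adversary's posterior. Let
$\mu_r(y)=\int Q_r(x)[y]\,d\sigma(x)$. For $z=(r,y)$ with $\mu_r(y)>0$, let
$f_z(x)=Q_r(x)[y]/\mu_r(y)$. We write $\E_z$ for the expectation over
$r\sim\lambda$ and $y\sim\mu_r$. Privacy forces the set $\{f_z>se^{-\xi}\}$ to
contain most neighbors of the set $\{f_z>s\}$. Small sets expand by about
$e^{\Xi}$. So if $\xi<\Xi$, a high peak of $f_z$ would be surrounded by more
mass than a density can have.

\begin{proposition}[Posterior bound]\label{prop:tail}
If $Q$ is $(\theta,\xi,\delta)$-\XDP{}, then for all $t,D\in[0,\infty)$,
\[
\E_z\int\Bigl(f_z-\frac1{\tau(t)}\Bigr)_+d\sigma\le
e^{\xi+2-\Xi(t,D)}+12\sqrt{1+D}\;e^D\delta .
\]
\end{proposition}

Clipping the posteriors then yields an \LDP{} mechanism.

\smallskip
\noindent\textbf{Collapse to \LDP{}.}
The error term of Theorem~\ref{thm:main} makes it uninformative for small
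budgets. Choosing the clipping window separately for each report removes this
term in the regime where there is no saving.

\begin{theorem}[Collapse]\label{thm:collapse}
Let $\theta\in(0,\pi/2]$ and $\xi\ge0$.
\begin{enumerate}
\item[(a)] If $E>0$ and $\sqrt{\xi+E+2}+\sqrt E<\theta\sqrt{(n-1)/2}$, then
every $(\theta,\xi,0)$-\XDP{} mechanism is $2e^{-E}$-close to a $\xi$-\LDP{}
mechanism.
\item[(b)] For every $\eta>0$ there are $n_0$ and $\delta_0>0$, depending only
on $\theta,\xi,\eta$, such that for $n\ge n_0$ every
$(\theta,\xi,\delta_0)$-\XDP{} mechanism is $\eta$-close to a $\xi$-\LDP{}
mechanism.
\end{enumerate}
\end{theorem}

The figures in Sect.~\ref{sec:intro} follow from (a) with $(\xi,E)=(5,9)$ and
$(20,3.7)$, since $0.1\pi\sqrt{999/2}>7.02$.

\section{A Rank-based Privacy Mechanism}

\noindent\textbf{Construction of RankRR.}
The seed is a codebook $c_1,\dots,c_M\in\sph^m$. Let
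$v_x(c)=\sigma\{c':\ip{c'}x\ge\ip cx\}$. The codebook is
\emph{$\Lambda$-balanced at $x$} if
\[
j/2-\Lambda\le\#\{i:v_x(c_i)\le j/M\}\le2j+\Lambda
\qquad(j=1,\dots,M).
\]
We draw the codewords independently from $\sigma$, and condition on the
codebook being $\Lambda_0$-balanced at every $x$, where
$\Lambda_0=4(n+3)\ln(2M+1)$. This event has probability at least $1/2$
(Lemma~\ref{lem:bal}). The conditioning serves to handle very small $\delta$,
and it is vacuous when $\Lambda_0\ge M$.

Let $\rk_x(i)$ be the position of $c_i$ when the codewords are sorted by
decreasing $\ip{c_i}x$, with ties broken by index. The hash value $H(x)$ is the
index of rank one.

\begin{definition}[RankRR]\rm
The \emph{$(M,\eta)$-RankRR} reports $H(x)$ with probability $1-\eta$.
Otherwise it reports an index $i$ drawn with probability proportional to
$1/\rk_x(i)$.
\end{definition}

\noindent\textbf{Privacy Analysis.}
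Zipf's law gives about the same weight to each scale of ranks. Up to a
logarithmic term, the privacy loss on the report $i$ is therefore
$\ln(\rk_{x'}(i)/\rk_x(i))$. A codeword of depth $s$ has rank about $Me^{-s}$,
so this loss is the depth lost in moving from $x$ to $x'$.

\begin{theorem}[\PXDP{} of RankRR]\label{thm:rank}
Let $n\ge3$, $M\ge3$, $t=\ln M$ and $\eta\in(0,1/4]$. For all
$\theta\in(0,\pi/2]$ and $\delta\in[0,1]$, the $(M,\eta)$-RankRR is
$(\theta,\xi,\delta)$-\PXDP{} with
\[
\sqrt\xi=\sqrt{\Xi\bigl(t,\ln(1/\delta)\bigr)}+C\sqrt L,
\]
where $C$ is an absolute constant and $L=\ln(t/(\eta\sin\theta))$.
\end{theorem}

\begin{proposition}[RankRR is hard to simulate]\label{prop:hard}
If $\eta\le1/4$ and $M>64e^t$, then the $(M,\eta)$-RankRR is not $\eta$-close
to any $t$-\LDP{} mechanism.
\end{proposition}

These two statements give the upper bound in Theorem~\ref{thm:main}. A single
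codebook has size exponential in $t$, but the fully private protocol of the
next section uses only codebooks of constant size.

\section{Application to Friend Matching}

\subsection{The Optimal Budget}
We study a planted form of the task in~\cite{FKM}. The candidates
$X_1,\dots,X_N$ are independent and uniform, and $I$ is a uniform index. The
querying user holds $X_0$, which is uniform among the points within angle
$\phi$ of $X_I$. She sends one report, and the server succeeds if it outputs
$I$. In the \emph{fully private} setting of~\cite{FKM}, each candidate also
sends one report from the same mechanism. With \emph{public candidates}, the
server knows $X_1,\dots,X_N$.

\begin{theorem}[Friend matching]\label{thm:match}
Fix $\theta\in(0,\pi/2]$, $\phi\in(0,\pi/2)$ and $\beta\in(0,1)$. Let
$N\to\infty$ with $\ln N=o(n)$, let $\delta=\delta_N\in[0,0.01]$, and put
\[
\xi_N=\Xi_\infty\Bigl(\frac{\ln N}{\cos^2\phi},\ \ln\frac1\delta\Bigr).
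\]
\begin{enumerate}
\item[(a)] With any $(\theta,(1-\beta)\xi_N,\delta)$-\XDP{} mechanism, the
success probability is at most $24\delta+o(1)$ in both settings.
\item[(b)] With public candidates, a RankRR that is
$(\theta,(1+\beta)\xi_N,\delta)$-\PXDP{} succeeds with probability $1-o(1)$.
\item[(c)] There is $\phi_0(\theta,\beta)>0$ such that, for $\phi\le\phi_0$,
the guarantees of (b) are achieved in the fully private setting by
$O(\ln N)$ independent copies of a RankRR whose parameters depend only on
$\theta$ and $\beta$.
\end{enumerate}
\end{theorem}

For constant $\delta>0$ the threshold is
$(1+o(1))\sin^2\theta\cdot\ln N/\cos^2\phi$.

\subsection{Comparison with LSHRR}
LSHRR computes the signs of $\kappa$ random projections~\cite{Charikar} and
flips each with probability $1/(1+e^\varepsilon)$. The next bound concerns its
actual privacy, and so it applies to any analysis.

\begin{proposition}[Budget of LSHRR]\label{prop:lshrr}
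In either setting of Theorem~\ref{thm:match}, suppose that LSHRR with
parameters $\kappa_N,\varepsilon_N$ is $(\theta,\xi,\delta)$-\XDP{} and
succeeds with probability $1-o(1)$. Then $\xi\ge(4\theta/\pi-o(1))\ln N$.
\end{proposition}

Take $\delta=0.01$ and $\phi$ sufficiently small. At the angular distances
$0.1$ and $0.05$ used in~\cite{FKM}, the budget of LSHRR then exceeds the
optimum by factors of more than $4$ and $8$, respectively, as $N\to\infty$.
The factor is unbounded as $\theta\to0$.

\section{Conclusion}
We determined, to leading order, the \LDP{} budget that an \XDP{} budget is
worth under the angular distance, and showed that one rank-based mechanism
attains it at all distances. In high dimension the saving is at most a factor
$1/\sin^2\theta$, and it depends on $\delta$ being large enough.

The sharp constant for fully private matching at a fixed angle $\phi>0$
remains open. Our lower bounds also do not exclude larger savings for
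mechanisms tailored to data on a known small part of the sphere. Finally, the
guarantees for RankRR have unspecified constants, and we make no claim about
its performance at small budgets.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Caps and the Function $\Xi$}

\begin{lemma}[Cap measure]\label{lem:cap}
For $k\ge1$, the function $e^t\tau_k(t)$ is nonincreasing and lies between
$1/(4\sqrt{1+t})$ and $1/2$.
\end{lemma}
\begin{proof}
For $X$ uniform on $\sph^k$, $\ip Xp^2$ has the law
$\mathrm{Beta}(1/2,k/2)$. Hence $T=-\frac k2\ln(1-\ip Xp^2)$ has density
proportional to $e^{-t}/h_k(t)$, and $\tau_k(t)=\frac12\Pr[T\ge t]$. So
$e^t\tau_k(t)$ is proportional to $\int_0^\infty e^{-s}/h_k(t+s)\,ds$. It is
therefore nonincreasing, and it equals $1/2$ at $t=0$.

Since $\sqrt t/h_k(t)$ is nondecreasing, $T$ dominates $Z^2/2$ in likelihood
ratio, where $Z\sim N(0,1)$. Thus $\tau_k(t)\ge\Pr[Z\ge\sqrt{2t}]$. The lower
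bound follows from the standard estimate
$\Pr[Z\ge a]\ge e^{-a^2/2}/\sqrt{2\pi(a^2+2)}$ for $a\ge0$.
\qed
\end{proof}

\begin{lemma}[Properties of $\Xi$]\label{lem:Xi}
Let $m_0=8t/\sin^2\theta$.
\begin{enumerate}
\item[(a)] $\Xi$ is nondecreasing in $t$, $D$ and $\theta$; $R$ is
nondecreasing in $t$; and $t\sin^2\theta\le\Xi\le t$.
\item[(b)] $\sqrt{\Xi(t+\Delta,D+\Delta)}\le\sqrt{\Xi(t,D)}+\sqrt{2\Delta}$
for $\Delta\ge0$.
\item[(c)] Let $t\ge1$. If $\min(m,D)\ge m_0$, then $\Xi(t,D)=t$. For every
$m$, $\Xi(t,\infty)\le\Xi(t,m_0^2)+1$.
\item[(d)] If $\theta'\le\theta$ and $\sin\theta'\ge e^{-1/m}\sin\theta$, then
$\Xi_{\theta'}\ge\Xi_\theta-1$.
\item[(e)] If $\theta$ is fixed and $1\le t=o(n)$, then
$\sup_D|\Xi(t,D)-\Xi_\infty(t,D)|=o(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w=w(D)$ and $g=(u\cos\theta-w\sin\theta)_+\le u\cos\theta$.

(a) The quantity $g$ is nonincreasing in $D$ and $\theta$, and $u^2-g^2$ is
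nondecreasing in $u$. The right side of~\eqref{eq:R} is nondecreasing in $t$.
Concavity of the logarithm gives
$\Xi\ge\frac m2\ln(1+u^2\sin^2\theta)\ge t\sin^2\theta$.

(b) Put $v=u\sin\theta$. Since $v^2/(1+v^2)\le\ln(1+v^2)=2\Xi(t,0)/m$,
\begin{equation}\label{eq:der}
\frac{\partial\Xi}{\partial w}=\frac{mg\sin\theta}{1+u^2-g^2}
\le\frac{mv}{1+v^2}\le\min\Bigl(\frac m2,\ \sqrt{2m\,\Xi(t,0)}\Bigr).
\end{equation}
Raising $D$ by $\Delta$ raises $w^2$ by at most $2\Delta/(m-1)\le4\Delta/m$,
hence $w$ by at most $2\sqrt{\Delta/m}$, and hence $\Xi$ by at most
$\sqrt{8\Delta\,\Xi(t,D)}$. Raising $t$ by $\Delta$ then adds at most $\Delta$,
since $R$ is nondecreasing.

(c) If $\min(m,D)\ge m_0$, then $u^2\le4t/m$ and
$w^2\ge1-e^{-2m_0/m}\ge m_0/(2m)$. So $w\sin\theta\ge u$ and $g=0$. This also
proves the second claim for $m\ge m_0$. For $m<m_0$ and $D=m_0^2$ we have
$1-w\le e^{-2D/m}\le m/(2D)$, so by~\eqref{eq:der} the difference is at most
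$m^2/(4D)\le1$.

(d) The ratio $(u^2-g^2)/\sin^2\theta$ equals $u^2+2uw\cot\theta-w^2$ when
$g>0$, and $u^2/\sin^2\theta$ otherwise. It is thus nonincreasing in $\theta$.
So passing to $\theta'$ multiplies $1+u^2-g^2$ by at least $e^{-2/m}$.

(e) Eventually $m\ge m_0$, and then both functions equal $t$ for $D\ge m_0$.
Uniformly for $D\le m_0=O(t)$, we have $mu^2/2=(1+o(1))t$,
$mw^2/2=(1+o(1))D$ and $u\to0$. Substituting these in~\eqref{eq:Xi} gives the
claim.
\qed
\end{proof}

\subsection{Simulation by \LDP{} Mechanisms}

Let $(X,X')$ be a $\theta$-pair, let $\theta'$ be the angle between $X$ and
$X'$, and let $a=\ip Xp$ for a fixed $p$. Then
\begin{equation}\label{eq:step}
\ip{X'}p=a\cos\theta'+U\sqrt{1-a^2}\,\sin\theta',
\end{equation}
where $U$ is a coordinate of a uniform point of $\sph^{m-1}$, and
$a,\theta',U$ are independent. A cap of angular radius $\theta$ has depth
$-m\ln\sin\theta$. So Lemma~\ref{lem:cap} gives
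\begin{equation}\label{eq:events}
\Pr[\sin\theta'\ge e^{-1/m}\sin\theta]\ge1-\frac1e,\qquad
\Pr[U\le-w(D)]\ge\frac{e^{-D}}{4\sqrt{1+D}}.
\end{equation}
We put $\gamma(D)=e^{-D}/(12\sqrt{1+D})$, and note that $(1-1/e)^2>1/3$.

\begin{lemma}[Robust expansion]\label{lem:exp}
Let $D<\infty$ and $\Xi(t,D)\ge2$. If $\sigma(A)\le\tau(t)$ and
$\sigma(B)\le e^{\Xi(t,D)-2}\sigma(A)$, then
$\Pr[X\in A,\,X'\notin B]\ge\gamma(D)\sigma(A)$.
\end{lemma}
\begin{proof}
We may assume $\sigma(A)>0$ and, by Lemma~\ref{lem:BT}, that $A$ and $B$ are
open caps around $p$. Let $s\ge t$ be the depth of $A$, and let
$s'=s+2-\Xi(t,D)\in[0,s]$. By Lemma~\ref{lem:cap},
$\sigma(B)\le e^{s-s'}\tau(s)\le\tau(s')$, so $B$ has depth at least $s'$.

Given $X\in A$, we have $0\le a\le h(s+1)$ with probability at least $1-1/e$.
This event and the two events in~\eqref{eq:events} hold together with
conditional probability at least $\gamma(D)$. When they do, \eqref{eq:step}
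gives $\ip{X'}p\le h(R_{\theta'}(s+1,D))$. By Lemma~\ref{lem:Xi}(a,d),
\[
R_{\theta'}(s+1,D)\le s+2-\Xi_\theta(s+1,D)\le s'.
\]
Hence $X'\notin B$.
\qed
\end{proof}

For a probability density $f$ with respect to $\sigma$, put $F_s=\{f>s\}$ and
$\delta(f)=\E\,(f(X)-e^\xi f(X'))_+$. Suppose that $Q$ is
$(\theta,\xi,\delta)$-\XDP{}. Applying the definition to the event
$\{z:f_z(x)>e^\xi f_z(x')\}$ and averaging over $\theta$-pairs gives
\begin{equation}\label{eq:avg}
\E_z\,\delta(f_z)\le\delta .
\end{equation}

\begin{lemma}[Level sets]\label{lem:level}
Let $K,\gamma,s_0>0$. Suppose that for every $s\ge s_0$ the sets $A=F_s$ and
$B=F_{se^{-\xi}}$ satisfy $\sigma(B)>K\sigma(A)$ or
$\Pr[X\in A,\,X'\notin B]\ge\gamma\sigma(A)$. Then
$\int(f-s_0)_+d\sigma\le e^\xi/K+\delta(f)/\gamma$.
\end{lemma}
\begin{proof}
For $s\ge s_0$ we have
\[
\sigma(F_s)\le\sigma(F_{se^{-\xi}})/K+\Pr[e^\xi f(X')\le s<f(X)]/\gamma .
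\]
The left side integrates over $[s_0,\infty)$ to $\int(f-s_0)_+d\sigma$. The
right side integrates over $[0,\infty)$ to $e^\xi/K+\delta(f)/\gamma$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:tail}]
If $\Xi(t,D)<2$, the bound exceeds one. Otherwise, Markov's inequality gives
$\sigma(F_s)\le\tau(t)$ for $s\ge s_0=1/\tau(t)$. By Lemma~\ref{lem:exp}, we
may apply Lemma~\ref{lem:level} to each $f_z$ with $K=e^{\Xi(t,D)-2}$ and
$\gamma=\gamma(D)$. The claim follows from~\eqref{eq:avg}.
\qed
\end{proof}

\begin{lemma}[Clipping]\label{lem:clip}
Let $l_z$ be measurable with $l_z\le1\le e^tl_z$. Then $Q$ is $\eta$-close to
a $t$-\LDP{} mechanism, where
$\eta=\E_z\int\bigl[(f_z-e^tl_z)_++(l_z-f_z)_+\bigr]d\sigma$.
\end{lemma}
\begin{proof}
Fix $r$ and $x$. Move each $Q_r(x)[y]$ to the nearest point of the interval
$[l_z\mu_r(y),\,e^tl_z\mu_r(y)]$, which is $\{0\}$ if $\mu_r(y)=0$. Let $c$ be
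the total movement. Its mean over $r$ and $x$ is $\eta$, and the total mass
now differs from one by at most $c$.

The lower endpoints sum to at most one, and the upper endpoints sum to at
least one. So we can restore the mass to one by moving linearly toward one of
these two vectors, at a further $\ell_1$ cost of at most $c$. The result
$Q'_r(x)$ is within total variation distance $c$ of $Q_r(x)$. The intervals do
not depend on $x$, so $Q'$ is $t$-\LDP{}.
\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}]
Let $D=\ln(1/\delta)$ and $t'=t-\ln(16\sqrt{1+t}/\eta)$. If $t'<0$, then
$\Xi\le t=O(L)$ and there is nothing to prove. Otherwise
$2\le1/\tau(t')\le e^t\eta/4$ by Lemma~\ref{lem:cap}.

Since $\delta\le\eta/24$, there is $D_1\in[0,\infty]$ with
$\gamma(D_1)=2\delta/\eta$. Put $D'=\min(D_1,m_0^2)$. If $D'=D_1$, then
$D-D'=\ln(24\sqrt{1+D'}/\eta)=O(L)$. Otherwise $\Xi(t,D)\le\Xi(t,D')+1$ by
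Lemma~\ref{lem:Xi}(c). In both cases Lemma~\ref{lem:Xi}(b) gives
$\sqrt{\Xi(t',D')}\ge\sqrt{\Xi(t,D)}-O(\sqrt L)$.

Now let $Q$ be $(\theta,\xi,\delta)$-\XDP{} with
$\sqrt\xi<\sqrt{\Xi(t,D)}-C\sqrt L$. For $C$ large enough, this implies
$\xi+2+\ln(4/\eta)\le\Xi(t',D')$. Proposition~\ref{prop:tail} at $(t',D')$
yields $\E_z\int(f_z-e^t\eta/4)_+d\sigma\le\eta/4+\eta/2$. By
Lemma~\ref{lem:clip} with $l_z=\eta/4$, the mechanism $Q$ is $\eta$-close to a
$t$-\LDP{} mechanism.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:collapse}]
Let $E>0$, $t=\xi+E+2$ and $K=e^{t-2}$. Suppose that $\theta_1\in(0,\theta)$
and $D<\infty$ satisfy
\begin{equation}\label{eq:star}
h(t)\cos\theta_1-w(D)\,e^{-t/m}\sin\theta_1\le-h(E).
\end{equation}
Let $G$ be the event that $\theta'\ge\theta_1$ and $U\le-w(D)$, and put
$\gamma=(1-1/e)\Pr[G]>0$. We claim that
\begin{equation}\label{eq:claim}
\sigma(B)\le\min\bigl(K\sigma(A),\,1-e^{-E}\bigr)
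\ \Longrightarrow\ \Pr[X\in A,\,X'\notin B]\ge\gamma\sigma(A).
\end{equation}
As before, we may take $A$ and $B$ to be open caps around $p$, with
$\sigma(A)>0$.

First let $\sigma(A)\ge\tau(t-2)$. Given $X\in A$, we have $|a|\le h(t)$ with
probability at least $1-2e^{-2}\ge1-1/e$. If $G$ also holds, then
$\ip{X'}p\le-h(E)$ by~\eqref{eq:step} and~\eqref{eq:star}. The complement of
$B$ is a cap around $-p$ of measure at least $e^{-E}\ge\tau(E)$, so it
contains $X'$.

Next let $A$ have depth $s>t-2$. Then $B$ has depth at least $s+2-t$ by
Lemma~\ref{lem:cap}. By~\eqref{eq:star} we have $\Xi_{\theta_1}(t,D)=t$, and
so $R_{\theta_1}(s+2,D)\le s+2-t$ by Lemma~\ref{lem:Xi}(a). Given $X\in A$, we
have $0\le a\le h(s+2)$ with probability at least $1-1/e$. If $G$ also holds,
then $\ip{X'}p\le h(s+2-t)$, so $X'\notin B$. This proves~\eqref{eq:claim}.

Now let $Q$ be $(\theta,\xi,\delta)$-\XDP{}. For each $z$, let $l_z$ be the
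least $l\in[e^{-\xi},1]$ with
\[
\int(f_z-e^\xi l)_+d\sigma=\int(l-f_z)_+d\sigma,
\]
and call the common value $\eta_z$. Such an $l$ exists by continuity: as
$\int f_z\,d\sigma=1$, the left side is at least the right side at
$l=e^{-\xi}$, and at most the right side at $l=1$.

If $\eta_z>e^{-E}$, then $\sigma\{f_z>l_z\}\le1-e^{-E}$. By~\eqref{eq:claim},
Lemma~\ref{lem:level} applies with $s_0=e^\xi l_z$ and gives
$\eta_z\le e^{-E}+\delta(f_z)/\gamma$. This inequality is trivial if
$\eta_z\le e^{-E}$. By~\eqref{eq:avg} and Lemma~\ref{lem:clip}, $Q$ is
$(2e^{-E}+2\delta/\gamma)$-close to a $\xi$-\LDP{} mechanism. It remains to
arrange~\eqref{eq:star}.

(a) Define $\psi(s)\in[0,\pi/2)$ by $\cos\psi(s)=e^{-s/m}$. Then
$h(s)=\sin\psi(s)$, and $\psi(s)\le\sqrt{2s/m}$ because
$\cos\psi\le e^{-\psi^2/2}$. The hypothesis gives $\psi(t)+\psi(E)<\theta$,
and so $\sin(\psi(t)-\theta)<-\sin\psi(E)$. This is~\eqref{eq:star} with
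strict inequality at $\theta_1=\theta$ and $D=\infty$. By continuity,
\eqref{eq:star} holds for some $\theta_1<\theta$ and $D<\infty$.

(b) Choose $E>0$ with $2e^{-E}\le\eta/2$, and $D$ with
$\sqrt D\sin\theta>\sqrt t\cos\theta+\sqrt E$. Let
$\sin\theta_1=e^{-1/m}\sin\theta$. Multiplying~\eqref{eq:star} by $\sqrt{m/2}$
and letting $m\to\infty$ shows that it holds for all large $n$.
By~\eqref{eq:events} we have $\gamma\ge\gamma(D)$, so
$\delta_0=\eta\gamma(D)/4$ suffices.
\qed
\end{proof}

\subsection{Analysis of RankRR}

\begin{lemma}[Balance]\label{lem:bal}
A codebook of independent uniform points fails to be $\Lambda$-balanced at a
fixed $x$ with probability at most $2Me^{-\Lambda}$. It is
$\Lambda_0$-balanced at every $x$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
The number $Z$ of codewords in a cap of measure $j/M$ is binomial with mean
$j$. So $\E e^Z\le e^{2j}$ and $\E e^{-Z}\le e^{-j/2}$. Markov's inequality
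and a union bound over $j$ give the first claim.

For the second we use the relative deviation bounds of Vapnik and
Chervonenkis~\cite[Theorem~5.1]{BBL}. For a class of sets of VC dimension at
most $d$, let $b=d\ln(2M+1)+\ln16$. Then each of the inequalities
$\E Z-Z\le2\sqrt{b\,\E Z}$ and $Z-\E Z\le2\sqrt{bZ}$ holds for all sets in the
class with probability at least $3/4$. Together they imply
$\E Z/2-2b\le Z\le2\E Z+4b$. For caps we may take $d=n+1$, and then
$4b\le\Lambda_0$.
\qed
\end{proof}

In particular, the conditioning in RankRR at most doubles the expectation of a
nonnegative random variable.

\begin{proof}[of Theorem~\ref{thm:rank}]
Let $D=\ln(1/\delta)$ and $S=\sum_{k=1}^M1/k\le1+t$. The index of rank $k$ is
reported with a probability between $\eta/(kS)$ and $1/k$. So the loss on the
report $i$ satisfies
\begin{equation}\label{eq:loss}
\Loss\le\ln\frac S\eta+\ln\frac{\rk_{x'}(i)}{\rk_x(i)}\le t+O(L).
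\end{equation}
By Lemma~\ref{lem:Xi}(c), this settles the case $\min(m,D)\ge m_0$. In the
remaining case put
\[
\Lambda=\min(\Lambda_0,\,D+t+3),\qquad D'=D+\ln(8\Lambda S).
\]
Then $1\le\Lambda=O(m_0t)$, so $\ln\Lambda=O(L)$.

Fix $x$ and $x'=x\cos\theta'+p\sin\theta'$, where $p$ is a unit vector
orthogonal to $x$ and $\theta'\le\theta$. The codebook is $\Lambda$-balanced
at both points, except with probability zero if $\Lambda=\Lambda_0$, and at
most $8Me^{-\Lambda}\le\delta/2$ otherwise. Put
$J_x(c)=\max(1,\lceil Mv_x(c)\rceil)$. Balance at $x$ gives
$J_x(c_i)/2-\Lambda\le\rk_x(i)\le2J_x(c_i)+\Lambda$. As ranks are at least one,
\begin{equation}\label{eq:rank}
J_x(c_i)/(4\Lambda)\le\rk_x(i)\le3\Lambda J_x(c_i),
\end{equation}
and the same holds at $x'$.

For a point $c$, write $a=\ip cx$ and $\ip cp=U\sqrt{1-a^2}$, with $U=0$ if
$|a|=1$. Call $c$ \emph{bad} if $U<-w(D')$. For uniform $c$, this event has
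probability at most $e^{-D'}/2$. It is independent of $J_x(c)$, which is
uniform on $\{1,\dots,M\}$. By~\eqref{eq:rank}, the probability that the
codebook is balanced at $x$ and a bad codeword is reported on input $x$ is at
most
\[
2M\,\E_{c\sim\sigma}\Bigl[\frac{4\Lambda\,\mathbf 1\{c\text{ bad}\}}{J_x(c)}\Bigr]
\le4\Lambda Se^{-D'}=\delta/2 .
\]

We claim that every $c$ that is not bad satisfies
\begin{equation}\label{eq:ratio}
J_{x'}(c)/J_x(c)\le8\sqrt{1+t}\;e^{\Xi(t,D')} .
\end{equation}
If $a<0$, then $J_x(c)\ge M/2$ and the ratio is at most $2$. Otherwise let $s$
be the minimum of $t$ and the depth of $c$ relative to $x$. Then
$J_x(c)\ge Me^{-s}/(4\sqrt{1+t})$, by Lemma~\ref{lem:cap} if $s<t$, and
trivially if $s=t$. Moreover,
\[
\ip c{x'}\ge h(s)\cos\theta-w(D')\,e^{-s/m}\sin\theta .
\]
Hence $v_{x'}(c)\le e^{-R(s,D')}$, which is trivial when $R(s,D')=0$. As
$R(s,D')\le t$, we obtain $J_{x'}(c)\le2Me^{-R(s,D')}$. Now \eqref{eq:ratio}
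follows from $s-R(s,D')=\Xi(s,D')\le\Xi(t,D')$.

By \eqref{eq:loss}--\eqref{eq:ratio}, with probability at least $1-\delta$,
\[
\Loss\le\Xi(t,D')+\ln\bigl(96\Lambda^2(1+t)^{3/2}/\eta\bigr).
\]
The last term is $O(L)$ and $D'=D+O(L)$, so Lemma~\ref{lem:Xi}(b) completes
the proof.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:hard}]
Let $X$ and $\tilde X$ be independent and uniform. Before conditioning,
$v=v_X(c_1)$ and $\tilde v=v_{\tilde X}(c_1)$ are independent and uniform on
$[0,1]$. Thus
\[
\Pr[H(X)=H(\tilde X)]\le M\,\E\,(1-\max(v,\tilde v))^{M-1}=\frac2{M+1}.
\]
After conditioning, the cell $H^{-1}(H(X))$ therefore has expected measure at
most $4/M$. For $q>0$, its measure exceeds $q$ with probability at most
$4/(Mq)$.

Let $Q'$ be $t$-\LDP{}, and fix a point $x_0$. Since
$Q'_r(x)[i]\le e^tQ'_r(x_0)[i]$, the probability that $Q'$ reports $H(X)$ and
the cell has measure at most $q$ is at most $e^tq$. Optimizing $q$, we find
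that $Q'$ reports $H(X)$ with probability at most $4\sqrt{e^t/M}<1/2$. A
mechanism that is $\eta$-close to RankRR does so with probability at least
$1-2\eta\ge1/2$.
\qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:main}]
Take $M=\lceil65e^t\rceil$, so that $\ln M\le t+5$. Apply
Proposition~\ref{prop:hard}, Theorem~\ref{thm:rank} and Lemma~\ref{lem:Xi}(b).
\qed
\end{proof}

\subsection{Friend Matching}

Put $T=\ln N/\cos^2\phi$ and $D=\ln(1/\delta)$. The function $\Xi_\infty$ is
nondecreasing in both arguments, concave in $D$, and homogeneous of degree
one. Hence $\Xi_\infty(cT,D)$ lies between $\xi_N$ and $c\,\xi_N$ for every
$c>0$. Also $\xi_N\ge T\sin^2\theta$.

The pair $(X_0,X_I)$ is a $\phi$-pair, since the law of such a pair is
symmetric. By Lemma~\ref{lem:cap}, its angle tends to $\phi$ in probability,
and $\sqrt m\,U$ in~\eqref{eq:step} is bounded in probability. Moreover,
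$h(s)=(1+o(1))\sqrt{2s/m}$ for $s=o(n)$. So~\eqref{eq:step} has the following
consequence for fixed $c>0$ and any $p$ that is independent of $X_I$ given
$X_0$.
\begin{quote}
$(\ast)$ If $X_0$ has depth $(c+o(1))T$ relative to $p$ with probability
$1-o(1)$, then $X_I$ has depth $(c+o(1))\ln N$ with probability $1-o(1)$.
\end{quote}
This uses only the conditional law of $X_I$ given $X_0$.

\begin{proof}[of Theorem~\ref{thm:match}]
(a) It suffices to treat public candidates, since the server can generate
their reports. Let $t=(1-\beta/2)T$ and $\eta=\max(24\delta,1/\ln N)$. By
Theorem~\ref{thm:main} and Lemma~\ref{lem:Xi}(e),
$\xi^*(t)\ge(1-\beta/2-o(1))\xi_N$. So for large $N$ the mechanism is
$\eta$-close to a $t$-\LDP{} mechanism. As $X_0$ is uniform, it remains to
show that a $t$-\LDP{} mechanism succeeds with probability $o(1)$.

Its posteriors satisfy $f_z\le e^t\le1/\tau(t)$. Let $g_z$ be the density of
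$X_I$ given $z$, and let $B_z=\{g_z>N/\ln N\}$, so that
$\sigma(B_z)\le(\ln N)/N$. Given $z$, the joint density of the candidates and
the event $I=i$ is $g_z(X_i)/N$. Hence the probability that the server
succeeds and $X_I\notin B_z$ is at most $1/\ln N$.

The quantity $\Pr[X_I\in B_z\mid z]$ is linear in $f_z$ for fixed $B_z$. Among
densities bounded by $1/\tau(t)$, it is maximized by the uniform density on a
set $A$ of measure $\tau(t)$. By Lemma~\ref{lem:BT} it is thus at most
$\Pr[X_I\in B\mid X_0\in A]$, where $A$ and $B$ are concentric caps of
measures $\tau(t)$ and $(\ln N)/N$. By Lemma~\ref{lem:cap}, $B$ has depth
$(1+o(1))\ln N$, and a uniform point of $A$ has depth $(1+o(1))t$ with
probability $1-o(1)$. By $(\ast)$ with $c=1-\beta/2$, the last conditional
probability is $o(1)$.

\smallskip
(b) Take $M=\lceil e^{(1+\beta/2)T}\rceil$, $t=\ln M$ and $\eta=1/\ln N$. By
Theorem~\ref{thm:rank} and Lemma~\ref{lem:Xi}(e), the budget is at most
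$(1+\beta/2+o(1))\xi_N$. The server outputs the candidate nearest to the
reported codeword $p$.

By Lemma~\ref{lem:cap}, with probability $1-o(1)$ some codeword has depth at
least $t-\ln t$ relative to $X_0$, and none has depth above $t+\ln t$. The
nearest codeword is reported with probability $1-o(1)$. By $(\ast)$, $X_I$
then has depth $(1+\beta/2+o(1))\ln N$ relative to $p$. The other candidates
are independent of $p$. By a union bound, with probability $1-o(1)$ none of
them has depth above $\ln N+\ln\ln N$.

\smallskip
(c) Fix a large $M$ with $t=\ln M\ge8$. Put $\eta=1/t$, $\phi_0=1/(tM^2)$ and
$k=\lceil\ln N/(t-7)\rceil$. Each user sends $k$ reports of the
$(M,\eta)$-RankRR, using $k$ independent shared codebooks. For large $n$ the
conditioning of the codebooks is vacuous. The server outputs the candidate who
agrees with the querying user in the most positions. Given the inputs, the
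positions are independent.

\emph{Utility.} The bisector of two codewords is a uniformly random
hyperplane, so it separates the two friends with probability at most
$\phi/\pi$. Their hash values therefore differ with probability at most
$M^2\phi\le1/t$, and their reports agree with probability at least $1-3/t$.
With probability $1-o(1)$ they agree in at least $(1-4/t)k$ positions.

With probability $1-o(1)$, every $j\ne I$ satisfies
$|\ip{X_0}{X_j}|\le h(2\ln N)=o(1)$. For such inputs, the $2M$ variables
$\sqrt n\ip{c_i}{X_0}$ and $\sqrt n\ip{c_i}{X_j}$ converge jointly to
independent standard normals. The two rankings are thus asymptotically
independent and uniform, and for large $N$ the two reports agree with
probability at most $2/M$. The probability that some $j\ne I$ agrees in at
least $(1-4/t)k$ positions is then at most
\[
N\,2^k(2/M)^{(1-4/t)k}\le Ne^{-(t-6)k}\le e^{-k}=o(1).
\]

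\emph{Privacy.} Fix two inputs within angle $\theta$. By
Theorem~\ref{thm:rank} and Lemma~\ref{lem:Xi}(e), for large $n$ the loss in
one position satisfies
\[
\Pr[\Loss>\Xi_\infty(t,s)+\zeta t]\le e^{-s}\qquad\text{for all }s\ge0,
\]
where $\zeta$ depends only on $t$ and $\theta$, and tends to zero as
$t\to\infty$. So $\Loss$ is stochastically dominated by
$\Xi_\infty(t,W)+\zeta t$, where $W$ is a standard exponential variable. By
independence, concavity and homogeneity, the total loss is dominated by
$\Xi_\infty(kt,W')+\zeta kt$, where $W'$ is a sum of $k$ independent copies of
$W$.

Since $2W'$ is chi-squared with $2k$ degrees of freedom, Gaussian
concentration gives $\sqrt{W'}\le\sqrt D+\sqrt k$ with probability at least
$1-\delta$. The function $s\mapsto\Xi_\infty(kt,s^2)$ is
$2\sqrt{kt}$-Lipschitz. So with probability at least $1-\delta$ the total loss
is at most
\[
\Xi_\infty(kt,D)+\Bigl(\zeta+\frac2{\sqrt t}\Bigr)kt
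\le(1+o(1))\,\frac t{t-7}\Bigl(1+\frac{\zeta+2/\sqrt t}{\sin^2\theta}\Bigr)\xi_N .
\]
If $M$ is large enough in terms of $\theta$ and $\beta$, this is eventually at
most $(1+\beta)\xi_N$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:lshrr}]
Let $\rho=\tanh(\varepsilon/2)$ and $d=\theta/\pi$. The capacity of one
randomized response is $\int_0^\rho\operatorname{artanh}v\,dv$. This is at most
$\varepsilon\rho/4$ by convexity, and at most $\rho^2$ by the chi-squared bound
on relative entropy. Given the seed and all candidates, Fano's inequality
shows that the report of the querying user carries at least $(1-o(1))\ln N$
nats about $I$. Hence $\kappa\varepsilon\rho\ge(4-o(1))\ln N$ and
$\kappa\rho^2\to\infty$.

For two inputs at angle $\theta$, each hash bit differs with probability $d$.
So the loss is a sum of $\kappa$ independent terms, each with mean
$d\varepsilon\rho$ and variance at most $d\varepsilon^2$. By Chebyshev's
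inequality, $\Loss/(\kappa d\varepsilon\rho)\to1$ in probability. Applying
\XDP{} to the event $\{\Loss>\xi+1\}$ gives
$\Pr[\Loss>\xi+1]\le\delta/(1-1/e)<1/2$. Therefore
$\xi+1\ge(1-o(1))\kappa d\varepsilon\rho\ge(4d-o(1))\ln N$.
\qed
\end{proof}

\end{document}
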